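# Dense Graph MST: Load Balancing by Parent Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum spanning trees (MSTs) underlie several widely used methods for hierarchical clustering. Bateni *et al.* [2] showed that the MST of a graph with $n$ vertices and $n^{1+c}$ edges can be found in $\lceil\log(c/\epsilon)\rceil+1$ massively parallel rounds, on $O(n^{c-\epsilon})$ machines with $\tilde O(n^{1+\epsilon})$ space each. The hard part of their proof is to show that no machine is overloaded.

We give a proof in which the loads are bounded by two direct counts. Each machine first reduces its input to a forest and directs every edge from child to parent. From then on, edges can be routed by the residues of their endpoints. The proof needs no concentration inequality, degree computation, sorting or auxiliary graph. It also strengthens the theorem: the algorithm is deterministic and uses $O(n^{1+\epsilon})$ space per machine.

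## 1 Introduction

Hierarchical clustering is often applied to graphs that are far too large for one machine. For single linkage, and for the affinity clustering of Bateni *et al.* [2], the MST determines the entire hierarchy. Since the MST of a dense graph is much smaller than the graph, the main task is to bring it onto one machine in few rounds. This is what the main theorem of [2], their Theorem 5, achieves.

The usual approach is to let each machine discard the edges outside the minimum spanning forest of what it holds, and then to redistribute the survivors. Correctness is easy. The difficulty is to give each machine edges that touch few vertices, so that many are discarded, without giving any machine too many. Vertices of high degree are the obstacle. Earlier proofs handle them by random partitions [2], or by finding and splitting them [8].

Our proof has two steps.

First, we observe that it suffices to bound *out*-degrees, and that this takes no communication. If each of $M$ machines reduces its input to a rooted forest, then every vertex has at most $M$ parent edges, whatever its degree. Routing each edge by its child endpoint is therefore balanced.

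Then we apply Korhonen's coarsening argument [6]. Once the edges between two blocks of vertices have met on one machine, the survivors form a forest. This bounds the load in the next round, where the blocks are much larger.

The first step is our contribution. It makes the argument of [6] sufficient for the full theorem of [2], including its exact round count and its number of machines.

## 2 Related Work

Two lines of research lead to this proof. The first concerns filtering by local spanning forests. Such algorithms were studied in the BSP model by Dehne and Götz [3]; see also Adler *et al.* [1] on MST in that model. In MapReduce, Karloff *et al.* [5] compute one forest for each pair of parts of a random vertex partition, and Lattanzi *et al.* [7] partition the edges and obtain $\lceil c/\epsilon\rceil$ rounds. Bateni *et al.* [2] reach $\lceil\log(c/\epsilon)\rceil+1$ rounds by drawing two new vertex partitions in each iteration. Their space analysis proves a weighted balls-into-bins lemma, using dyadic classes and Chernoff bounds, and applies it twice per iteration. Our proof needs none of that analysis.

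The second line concerns deterministic sparsification in the Congested Clique, and is the closest to ours. Korhonen [6] introduced the invariant that every two blocks span few edges, and showed how to maintain it while merging blocks. Our Lemma 4 is his count, adjusted for superlinear space. His process starts from $n$ singleton blocks, so its resources do not scale with the density of the input.

Nowicki [8] removes this limitation by preprocessing. He gathers all degrees on one machine, replaces each high-degree vertex by a path of new vertices, reassigns the edges, and proves that the original MST can be recovered. The degree bound then lets him establish Korhonen's invariant. Our Lemma 3 is the out-degree analogue of that last step, and rooting the local forests replaces everything before it. The fact that a union of $M$ forests has an orientation of out-degree at most $M$ is itself standard.

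With further tools, Jurdziński and Nowicki [4] and Nowicki [8] compute the MST in $O(1)$ rounds, the latter deterministically and with $O(n)$ space per machine. This is asymptotically faster when $c/\epsilon$ is large. Those proofs are considerably longer, and the unspecified constant does not give the round count proved here, which can be as small as two.

## 3 Minimum Spanning Forests and Clusterings

Throughout, $G$ is a simple weighted graph on $V=\{0,\dots,n-1\}$, and logarithms are to base two. We break ties between weights by the names of the endpoints, so the edges are totally ordered.

**Kruskal's rule:** For a set $H$ of edges, let $\mathrm{MSF}(H)$ be its minimum spanning forest. By Kruskal's algorithm, an edge $e\in H$ belongs to $\mathrm{MSF}(H)$ exactly when no path of lighter edges of $H$ joins its endpoints. We write $T$ for the minimum spanning forest of $G$, which is the MST if $G$ is connected. A machine *filters* when it replaces the set $H$ it holds by $\mathrm{MSF}(H)$.

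**Affinity and single-linkage clustering:** Both methods start from singleton clusters. A step of affinity clustering selects the lightest edge leaving each cluster and merges along all selected edges, as in Borůvka's algorithm. A step of single linkage merges along only the lightest edge between distinct clusters.

## 4 Distributed Algorithms

### 4.1 Deterministic Algorithm For Dense Graphs

**Theoretical Model.** We work in the Massively Parallel Communication ($\mathcal{MPC}$) model. The edges are initially divided in an arbitrary way among $M=O(n^{c-\epsilon})$ machines, with $O(n^{1+\epsilon})$ on each. An edge occupies $O(1)$ words, and all machines know $n$, $c$ and $\epsilon$. Polynomial-time local computation alternates with exchanges of messages. What a machine sends or receives in an exchange must fit in its space. As in the analysis of [2], we count one round per exchange. Section 4.2 covers a stricter way of counting.

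**Theorem 1.** *Suppose $G$ has $n^{1+c}$ edges and $0<\epsilon<c$. A deterministic $\mathcal{MPC}$ algorithm computes $T$ on one machine in $\lceil\log(c/\epsilon)\rceil+1$ rounds, using $O(n^{c-\epsilon})$ machines with $O(n^{1+\epsilon})$ space each.*

Let $L=\lceil\log(c/\epsilon)\rceil$. For $0\le r\le L$, put
$$x_r=n^{c/2^r-\epsilon},$$
and let $k_r$ be the smallest of $1,2,4,\dots$ that is at least $x_r$. For $r<L$ we have $1<x_r<n$, since $\epsilon<c/2^r\le c<1$. Hence
$$k_L=1,\qquad k_r<2x_r\quad(r<L),\qquad x_{r-1}=n^\epsilon x_r^2\ \text{ and }\ k_r\mid k_{r-1}\quad(r\ge1).\tag{1}$$
In particular $k_r<2n$, so a residue class modulo $k_r$ contains at most $n/k_r+1\le 3n/k_r$ vertices.

---

**Algorithm 1** MST by Parent Edges

**Input**: The edges of $G$, divided among $M$ machines
**Output**: The forest $T$

1. Each machine filters its input, roots every tree of the result, and directs each edge from child to parent.
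2. *Round $0$:* Send each edge $u\to v$ to machine $u\bmod k_0$. Each machine filters.
3. *Round $r=1,\dots,L$:* Send each surviving edge $u\to v$ to machine $(u\bmod k_r,\ v\bmod k_r)$. Each machine filters.
4. Output the edges on machine $(0,0)$.

---

The directions are fixed in line 1 and are used only for routing; filtering ignores them. The same physical machines are reused, under new addresses, in each round.

Correctness holds for the usual reason.

**Lemma 2.** *Algorithm 1 outputs $T$ after $L+1$ rounds and uses $O(n^{c-\epsilon})$ machines.*

Round $0$ is balanced because a vertex has at most one parent in each forest.

**Lemma 3.** *In round $0$, every machine receives $O(n)$ edges.*

Each later round is balanced because of the filtering in the round before it.

**Lemma 4.** *In each round $r\ge1$, every machine receives at most $12n^{1+\epsilon}$ edges.*

A machine only ever sends a forest, which has fewer than $n$ edges, and filtering takes linear space. Thus Lemmas 2–4 give Theorem 1. Their proofs are in Appendix A.1.

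The constants in these lemmas do not depend on $c$ or $\epsilon$. For example, on a graph with $m>2n$ edges, taking $n^\epsilon=2$ gives $\lceil\log\log(m/n)\rceil+1$ rounds on $O(m/n)$ machines with $O(n)$ space each.

The clustering application of [2] also becomes deterministic.

**Corollary 5.** *The affinity and single-linkage hierarchies of $G$ can be computed deterministically within the bounds of Theorem 1.*

### 4.2 Saving One Exchange With Randomness

Line 1 of Algorithm 1 computes locally before the first exchange. One might prefer to charge a round for every phase of local computation, including both the first and the last. The randomized theorem of [2] holds under this stricter count too, because random shifts can take the place of round $0$. Like the random partitions in [2], the shifts are known to all machines. This variant is not needed for Theorem 1.

**Proposition 6.** *Under the hypotheses of Theorem 1, a randomized algorithm computes $T$ with $L$ exchanges and $L+1$ phases of local computation. It uses $O(n^{c-\epsilon})$ machines and, with high probability, $O(n^{1+\epsilon}+n\log n)$ space on each.*

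## A Appendix

### A.1 Section 4.1

*Proof of Lemma 2.* The endpoints of an edge of $T$ are joined by no path of lighter edges in $G$, and hence by none in any subgraph. So no edge of $T$ is ever discarded. Since $k_L=1$, round $L$ sends all survivors to machine $(0,0)$. Its output is a forest of $G$ containing the maximal forest $T$, and so equals $T$.

By (1), round $0$ addresses $k_0<2x_0$ machines, a round $0<r<L$ addresses $k_r^2<4x_r^2\le4x_0$, and round $L$ addresses one. Finally, $x_0=n^{c-\epsilon}$. $\square$

*Proof of Lemma 3.* After line 1, each vertex has at most one outgoing edge on each of the $M$ machines. In round $0$, a machine receives the outgoing edges of at most $3n/k_0$ vertices. These number at most $3nM/k_0=O(n)$, since $k_0\ge n^{c-\epsilon}$. $\square$

*Proof of Lemma 4.* Write $K=k_{r-1}$ and $k=k_r$. Group the edges $u\to v$ that survive round $r-1$ into *cells* according to the pair $(u\bmod K,\ v\bmod K)$.

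This pair determines where the edge was sent in round $r-1$, also when $r-1=0$. So all edges of a cell lie on one machine, which has just filtered, and they form a forest. Their endpoints lie in at most two residue classes modulo $K$. A cell therefore has at most $6n/K$ edges.

Since $k$ divides $K$, a machine in round $r$ receives $(K/k)^2$ cells. By (1), its load is at most
$$\Big(\frac Kk\Big)^2\cdot\frac{6n}{K}=\frac{6nK}{k^2}\le\frac{12n\,x_{r-1}}{x_r^2}=12n^{1+\epsilon}.\qquad\square$$

*Proof of Corollary 5.* Let $e$ be the lightest edge of $G$ leaving a vertex set $C$. Every path between its endpoints uses an edge leaving $C$, so no such path consists of lighter edges. Thus $e\in T$, and $e$ is also the lightest edge of $T$ leaving $C$. By induction on their steps, both clustering methods select the same edges in $T$ as in $G$. The machine holding $T$ runs them locally. $\square$

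### A.2 Section 4.2

*Proof of Proposition 6.* Put $k=k_1$ and divide $V$ into $\lceil n/k\rceil$ groups according to $\lfloor v/k\rfloor$. For each group $g$, draw an independent uniform shift $\rho_g\in\{0,\dots,k-1\}$, and set $h(v)=(v+\rho_g)\bmod k$ for $v$ in that group. Run Algorithm 1 without round $0$, sending $u\to v$ in round $r$ to machine $(u\bmod k_r,\ h(v)\bmod k_r)$. This takes $L$ exchanges and $L+1$ local phases. Correctness and the number of machines are as in Lemma 2.

The map $h$ is injective on each group. Hence each value of $h(v)\bmod k_r$ is taken by at most $\lceil n/k\rceil\, k/k_r\le3n/k_r$ vertices. The proof of Lemma 4, with $h(v)$ in place of $v$, therefore bounds the load in all rounds $r\ge2$.

It remains to bound the load $X$ of a machine $(i,j)$ in round $1$. As in Lemma 3, at most $3nM/k$ edges $u\to v$ have $u\equiv i\pmod k$. Each has $h(v)=j$ with probability $1/k$. Since $k^2\ge n^{c-2\epsilon}$,
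$$\mu:=\mathbb E X\le 3nM/k^2=O(n^{1+\epsilon}).$$

Write $X=\sum_g X_g$, where $X_g$ counts the received edges whose head is in group $g$. These variables are independent. At most one vertex of a group has $h(v)=j$, and $G$ is simple, so $0\le X_g\le n$. Using $2^y\le1+y$ for $0\le y\le1$, we get
$$\mathbb E\,2^{X/n}\le\prod_g\big(1+\mathbb EX_g/n\big)\le e^{\mu/n}\le2^{2\mu/n}.$$
Markov's inequality gives $\Pr[X\ge2\mu+tn]\le2^{-t}$. For any fixed $a>0$, take $t=(a+1)\log n+2$. There are $k^2\le4n$ receiving machines, so with probability at least $1-n^{-a}$ they all have load $O(n^{1+\epsilon}+n\log n)$. $\square$
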